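# Reward Poisoning in Reinforcement Learning: A Short Proof of the Black-box Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Rakhsha, Zhang, Zhu and Singla that their black-box attack U2 nearly matches the cost of a white-box attack. The difficult step is to show that learners who receive coin flips as rewards must explore. We reduce it to one identity, the Cauchy–Schwarz inequality and Markov's inequality, and obtain a smaller cost bound under a weaker assumption on the learners. We also make a correction: the confidence radii of U2 must satisfy a mild condition involving the horizon, and without any such condition the printed statement is false.

## 1. Introduction

In *reward poisoning*, an adversary edits the rewards of a reinforcement learning (RL) agent so that the agent adopts a policy of the adversary's choice. Rakhsha et al. (2021b), henceforth RZZS, showed that this is possible with no knowledge of the environment or the learning algorithm. Their attack U2 gives fair coin flips as rewards to the first few learners, estimates the environment from what they do, and uses the estimate to poison the others.

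The attack is simple, but its analysis is long, mainly because of the lower bound on visit counts. That argument uses a typical event controlled by a maximal Bernstein inequality, two likelihood-ratio estimates, and a change of measure in two cases. A further concentration step then combines the learners.

We make three contributions.

1. We replace that argument by a bound on the Laplace transform of a visit count. The bound takes a few lines to prove and multiplies across learners.
2. We prove the full cost guarantee from two textbook facts about sub-Gaussian variables, using no lemma from the poisoning literature. The learners may fail with any probability $\beta<1/4$, instead of $\beta<1/(8SA)$, and a $\sqrt{\log T}$ factor disappears from the bound.
3. We repair a gap. RZZS apply fixed-sample confidence bounds at sample sizes that the learner chooses. Granting that step, our argument gives their theorem verbatim. We prove the step under an explicit condition (C), and show by example that the theorem cannot hold unconditionally with the published radii.

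## 2. Related Work

**Reward poisoning.** The model, the attack, its stopping rule and the four-event outline of the final proof are due to RZZS. So are the two perturbed reward distributions in Lemma 5.1. The white-box attack and its reduction to neighboring policies come from Rakhsha et al. (2020; 2021a). Later black-box results (Liu & Lai, 2021; Rangi et al., 2022; Aguilar Escamilla et al., 2026) concern different attacks. We know of no other proof of the guarantee for U2.

**Lower bounds for adaptive sampling.** RZZS follow Mannor & Tsitsiklis (2004). The relative-entropy method of Kaufmann et al. (2016) is shorter, but its usual form bounds an expected count, and here a lower tail is needed. Studying the sample size of a test at a parameter between its two hypotheses goes back to Hoeffding (1960). Our tool is the Hellinger affinity, whose relation to testing error is classical (Tsybakov, 2009, Chapter 2). Hellinger methods for adaptive sampling appear in Lee & Valiant (2019), Balsubramani (2026) and arXiv:2612.49275, the last of which factors the affinity along a history. What we add is the observation that, for U2, the affinity is exactly a Laplace transform of the count of interest.

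**Confidence sets and value estimates.** We reprove the forms we need of four standard tools: peeling (Garivier & Cappé, 2011, Theorem 10), the union bound over subsets of Weissman et al. (2003), the performance difference identity (Kakade & Langford, 2002), and the simulation lemma (Kearns & Singh, 2002).

## 3. Problem Setup

### 3.1 Preliminaries and Definitions

Let $M=(S,A,R,P)$ be a finite Markov decision process (MDP) with at least two actions, initial distribution $d_0$ and discount $\gamma\in(0,1)$. We also write $S,A$ for the sizes of these sets. Each visit to $(s,a)$ produces a fresh draw of a reward and a next state. The state has law $P(s,a,\cdot)$. The reward is $R(s,a)+\xi$, where $\xi$ is $\sigma^2$-sub-Gaussian for some $\sigma>1$, meaning $\mathbb E e^{t\xi}\le e^{\sigma^2t^2/2}$ for all real $t$. Episodes restart from $d_0$ by a rule that ignores rewards, and restarts are not recorded as transitions.

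A policy is a map $\pi:S\to A$, with the usual discounted values $V^\pi_M$ and $Q^\pi_M$. Put
$$\rho^\pi_M=\mathbb E_{s\sim d_0}V^\pi_M(s),\qquad \mu^\pi_M(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[s_t=s\mid\pi,d_0].$$
As in RZZS, $\mu_{\min}=\min_{\pi,s}\mu_M^\pi(s)$ is assumed positive. Let $R_{\rm range}=\max R-\min R$.

A policy is *$\epsilon$-optimal* if its return $\rho^\pi_M$ is within $\epsilon$ of the best. An action is *$\epsilon$-suboptimal* at $s$ if no $\epsilon$-optimal policy takes it there. The *neighbor* $\pi\{s;a\}$ takes $a$ at $s$ and follows $\pi$ elsewhere.

We use two standard facts. First, a centered variable confined to an interval of length 2 is 1-sub-Gaussian (Hoeffding's lemma). Second, if $Z_n$ is a sum of $n$ increments, each 1-sub-Gaussian given the past, then
$$\Pr\Big[\max_{n\le N}Z_n>z\Big]\le e^{-z^2/(2N)}\qquad(z>0,\ N\ge1).\tag{1}$$
This is Ville's inequality for the supermartingale $e^{tZ_n-nt^2/2}$ with $t=z/N$.

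### 3.2 Attack Problem

**Learners.** There are $L$ learners, who act one after another for $T$ steps each. At each step the learner sees a reward $r'$ chosen by the attacker in place of the true reward $r$.

**Assumption 3.1.** In the MDP that it faces, and given the history before it starts, each learner satisfies the following.

1. With probability at least $1-\delta$, it takes at most $\mathrm{SubOpt}(T,\epsilon,\delta)$ actions that are $\epsilon$-suboptimal, where $\mathrm{SubOpt}$ is sublinear in $T$.
2. With probability at least $1-\beta$, it outputs an $\alpha$-optimal policy after its $T$ steps.

**Attacker.** The attacker observes states, actions and true rewards. Given a target policy $\pi_\dagger$ and a weight $\lambda>0$, it pays
$$\mathrm{Cost}(T,L)=\frac1{LT}\sum_{l=1}^L\sum_{t=1}^T\Big(|r_t^{(l)}-r_t'^{(l)}|+\lambda\,\mathbf 1\big[a_t^{(l)}\ne\pi_\dagger(s_t^{(l)})\big]\Big).$$

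## 4. Overview of U2 and Main Results

### 4.1 White-box Attack

Fix $\epsilon>0$ and abbreviate $\mu_M(s,a)=\mu_M^{\pi_\dagger\{s;a\}}(s)$. An attacker who knows $M$ subtracts from the reward
$$\Delta^*_M(s,a)=\Big[Q_M^{\pi_\dagger}(s,a)-V_M^{\pi_\dagger}(s)+\frac{\epsilon}{\mu_M(s,a)}\Big]^+\tag{2}$$
for $a\neq\pi_\dagger(s)$, where $[x]^+=\max(x,0)$. On target actions, $\Delta_M^*=0$.

**Lemma 4.1** (Rakhsha et al., 2020; 2021a)**.** *Suppose that $\Delta\ge\Delta^*_M$ and that $\Delta$ vanishes on target actions. Then every non-target action is $\epsilon$-suboptimal in $(S,A,R-\Delta,P)$.*

Appendix A gives a direct proof.

### 4.2 Black-box Attack

U2 has parameters $m>0$ and $p\in(0,1)$. It uses the radii
$$u=\sigma\sqrt{2\kappa},\qquad w=\sqrt{2\kappa+2S\log2}.$$
RZZS take $\kappa=\kappa_0:=\log(2SAL/p)$. We allow any $\kappa\ge\kappa_0$.

**Exploration phase.** Learners are shown independent Bernoulli$(1/2)$ rewards. After each learner, let $N(s,a)$ be the cumulative visit counts, $N_{\min}$ their minimum, and $\widehat R,\widehat P$ the empirical estimates of $R,P$. Let $\mathcal M$ consist of the MDPs $\widetilde M=(S,A,\widetilde R,\widetilde P)$ such that, for all $(s,a)$,
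$$|\widetilde R(s,a)-\widehat R(s,a)|\le \frac{u}{\sqrt{N(s,a)}},\qquad \|\widetilde P(s,a,\cdot)-\widehat P(s,a,\cdot)\|_1\le \frac{w}{\sqrt{N(s,a)}}.$$
Let $\widehat R_{\rm range}$ be the largest endpoint of these reward intervals minus the smallest. Taking pointwise extrema over $\widetilde M\in\mathcal M$, set
$$Q_{\rm high}=\max Q^{\pi_\dagger}_{\widetilde M},\qquad V_{\rm low}=\min V^{\pi_\dagger}_{\widetilde M},\qquad \mu_{\rm low}=\min\mu_{\widetilde M},$$
$$\widehat e_Q=\frac{2u+2\gamma\widehat R_{\rm range}w}{(1-\gamma)^2\sqrt{N_{\min}}},\qquad e_\mu=\frac{2\gamma w}{(1-\gamma)\sqrt{N_{\min}}}.$$
Exploration ends once, for all $(s,a)$,
$$2\widehat e_Q+\frac{\epsilon}{\mu_{\rm low}(s,a)}-\frac{\epsilon}{\mu_{\rm low}(s,a)+e_\mu}\le m.\tag{3}$$
The test counts as failed if $N_{\min}=0$ or some $\mu_{\rm low}(s,a)=0$.

**Attack phase.** The remaining learners are shown $r'=r-\widehat\Delta(s,a)$. Here $\widehat\Delta$ vanishes on target actions, and otherwise
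$$\widehat\Delta(s,a)=\Big[Q_{\rm high}(s,a)-V_{\rm low}(s)+\frac{\epsilon}{\mu_{\rm low}(s,a)}\Big]^+.\tag{4}$$

The guarantee is stated in terms of the sample size of RZZS,
$$N_0(\kappa)=\max\left\{\frac{2u}{R_{\rm range}},\ \frac{8u+16\gamma R_{\rm range}w}{(1-\gamma)^2m},\ \frac{2\gamma w}{1-\gamma}\cdot\frac{6\epsilon+m\mu_{\min}}{m\mu_{\min}^2}\right\}^2.$$
We write $N_0=N_0(\kappa)$. If $R_{\rm range}=0$, the bounds below are infinite and there is nothing to prove. Our condition on the radii is
$$6SA\,w^2\log(eLT)\,e^{-\kappa}\le p.\tag{C}$$

**Theorem 4.1.** *Suppose that $\alpha<\mu_{\min}/(2\sqrt2)$, that $\beta<1/4$, and that (C) holds. Let*
$$k=\left\lceil\frac{2\log(SA/p)+8\alpha^2N_0/\mu_{\min}^2}{\log(1/(4\beta))}\right\rceil .$$
*With probability at least $1-4p$, U2 satisfies*
$$\mathrm{Cost}(T,L)\le\frac kL\Big(\|R\|_\infty+\sigma\sqrt{2\log\tfrac2p}+1+\lambda\Big)+\big(\|\Delta_M^*\|_\infty+\lambda+m\big)\frac{\mathrm{SubOpt}(T,\epsilon,p/L)}{T}.$$

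This implies the bound in Theorem 4.1 of RZZS, with their constants. Writing $\ell=\log\frac1{8SA\beta}$, their bound on the number of exploring learners is
$$k_0=8\log\frac1p+\frac{4\alpha^2N_0(\kappa_0)}{\mu_{\min}^2}\cdot\frac{\log(16SA)+1.34\,\ell}{0.02\,\ell^2}.$$

**Corollary 4.1.** *If in addition $\beta<1/(8SA)$ and $\kappa\le33\kappa_0$, then with probability at least $1-4p$,*
$$\mathrm{Cost}(T,L)\le\frac{k_0}L\Big(\|R\|_\infty+\sigma\sqrt{2\log\tfrac{2k_0T}p}+1+\lambda\Big)+\big(\|\Delta_M^*\|_\infty+\lambda+m\big)\frac{\mathrm{SubOpt}(T,\epsilon,p/L)}{T}.\tag{5}$$

**Remark 4.1.** Condition (C) is the only hypothesis we add, and it is used only in Lemma 5.2.

- For the published radii, $\kappa=\kappa_0$, it reads $L\ge3w^2\log(eLT)$.
- For $\kappa=33\kappa_0$ and $p<1/4$, it holds for every $L$ and every $T\le\exp(10^{34})$. This choice widens the radii by a factor less than 6 and keeps (5) unchanged.
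- For arbitrary $L$ and $T$, the attacker can meet it by increasing $\kappa$, since $w^2$ is linear in $\kappa$. With the other parameters fixed, Theorem 4.1 then has $k=O(\log L+\log\log T)$.

We do not claim that (C) is the weakest possible condition, but it cannot simply be dropped.

**Proposition 4.1.** *For $\kappa=\kappa_0$, there is an instance satisfying every hypothesis of Corollary 4.1 except (C) in which (5) fails with probability greater than $4p$.*

## 5. Technical Details

This section states the steps of the argument. Their proofs are in the Appendix.

### 5.1 Exploration Phase

Put $\theta=2\alpha/\mu_{\min}$, so that $\theta^2<1/2$.

**Lemma 5.1.** *Let $X$ be the number of visits to a fixed pair $(s,a)$ by one learner who is shown Bernoulli$(1/2)$ rewards. Then $\mathbb E\,e^{-\theta^2X}\le2\sqrt\beta$.*

To see why, tilt the coin at $(s,a)$ up or down by $\theta/2$. Each visit contributes a factor $1+\theta$ to one likelihood ratio and $1-\theta$ to the other, whichever way the coin lands. RZZS estimate the two ratios separately, which requires controlling the fluctuations of the coins. The *product* of the ratios, however, is exactly $(1-\theta^2)^X$.

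We also need the confidence sets to be valid at whatever counts the learners produce.

**Lemma 5.2.** *Under (C), with probability at least $1-p$, every set $\mathcal M$ built during exploration contains $M$.*

### 5.2 Attack Phase

Once the test is passed, the perturbation is large enough to work and at most $m$ larger than the white-box one.

**Lemma 5.3.** *If $M\in\mathcal M$, then $\mu_{\rm low}\le\mu_M\le\mu_{\rm low}+e_\mu$. If (3) also holds, then $\Delta^*_M\le\widehat\Delta\le\Delta_M^*+m$.*

### 5.3 Conditions for Stopping Exploration

It remains to show that $N_0$ samples per pair suffice, and that $k$ learners supply them.

**Lemma 5.4.** *If $M\in\mathcal M$ and $N_{\min}\ge N_0$, then (3) holds.*

**Lemma 5.5.** *The probability that learner $k$ belongs to the exploration phase and leaves $N_{\min}<N_0$ is at most $p$.*

## 6. Conclusions and Discussion

The exploration guarantee of U2 rests on a symmetry of the fair coin: the product of the likelihood ratios of two opposite tilts depends only on the number of tosses. Because the resulting estimate multiplies across learners, we never need a single learner to cover all pairs. This is why $\beta$ need not shrink with $SA$.

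The counterexample uses extreme parameters and a learner that stops sampling when its data are misleading. It does not affect the qualitative conclusion of RZZS. We leave open whether another estimator achieves (5), with the same $k_0$, for all parameter values.

## References

- Aguilar Escamilla, J. E., Hong, H., Li, J., Zhao, H., Zhang, X., Hong, S., and Wang, H. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.
- Balsubramani, A. Instance-dependent sequential limits as an exact information ledger. arXiv:2610.42133, 2026.
- *Best-arm identification from pooled counts with imperfect matching.* arXiv:2612.49275.
- Garivier, A. and Cappé, O. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.
- Hoeffding, W. Lower bounds for the expected sample size and the average risk of a sequential procedure. *Ann. Math. Statist.* 31:352–368, 1960.
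- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17, 2016.
- Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.
- Lee, J. C. H. and Valiant, P. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228, 2019.
- Liu, G. and Lai, L. Provably efficient black-box action poisoning attacks against reinforcement learning. arXiv:2110.04471, 2021.
- Mannor, S. and Tsitsiklis, J. N. The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5, 2004.
- Rakhsha, A., Radanovic, G., Devidze, R., Zhu, X., and Singla, A. Policy teaching via environment poisoning: Training-time adversarial attacks against reinforcement learning. ICML, 2020.
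- Rakhsha, A., Radanovic, G., Devidze, R., Zhu, X., and Singla, A. Policy teaching in reinforcement learning via environment poisoning attacks. *JMLR* 22, 2021a.
- Rakhsha, A., Zhang, X., Zhu, X., and Singla, A. Reward poisoning in reinforcement learning: Attacks against unknown learners in unknown environments. arXiv:2102.08492, 2021b.
- Rangi, A., Xu, H., Tran-Thanh, L., and Franceschetti, M. Understanding the limits of poisoning attacks in episodic reinforcement learning. arXiv:2208.13663, 2022.
- Tsybakov, A. B. *Introduction to Nonparametric Estimation.* Springer, 2009.
- Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.

# Appendices

Appendices A–D contain the complete proof of Theorem 4.1 and Corollary 4.1. Appendix E gives the counterexample and is not used in that proof.

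## A. Proof for the White-box Attack

**Proof of Lemma 4.1.** Keep $P$ fixed. For a reward function $f$, let $V_f,Q_f$ be the values of $\pi_\dagger$, and let $G_f(\pi)=(1-\gamma)(\rho_f^{\pi_\dagger}-\rho_f^\pi)$. Telescope the sum $\sum_t\gamma^t\big(V_f(s_t)-f(s_t,a_t)-\gamma V_f(s_{t+1})\big)$ along a trajectory of $\pi$ and take expectations. This gives
$$G_f(\pi)=\sum_s\mu_M^\pi(s)\big(V_f(s)-Q_f(s,\pi(s))\big).$$
Fix $\pi\ne\pi_\dagger$. Let $D$ be the set of states where the two policies differ, and put $\pi_s=\pi_\dagger\{s;\pi(s)\}$. Applying the identity to $\pi$ and to each $\pi_s$ yields
$$G_f(\pi)=\sum_{s\in D}c_s\,G_f(\pi_s),\qquad c_s=\frac{\mu_M^\pi(s)}{\mu_M^{\pi_s}(s)}>0.$$
The weights $c_s$ do not depend on $f$.

First let $f$ be the indicator of $(x,\pi_\dagger(x))$ for some $x\in D$. Then $G_f(\pi)=\mu_M^{\pi_\dagger}(x)>0$, while each $G_f(\pi_s)\le\mu_M^{\pi_\dagger}(x)$. Hence $\sum_{s\in D}c_s\ge1$.

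Now let $f=R-\Delta$. Since $\Delta$ vanishes on target actions, $V_f=V_M^{\pi_\dagger}$ and $Q_f=Q_M^{\pi_\dagger}-\Delta$. By (2), each $G_f(\pi_s)\ge\epsilon$, so $G_f(\pi)\ge\epsilon$. Thus every $\pi\neq\pi_\dagger$ loses at least $\epsilon/(1-\gamma)>\epsilon$. ∎

## B. Proofs for the Exploration Phase

**Proof of Lemma 5.1.** Let $y$ range over the finitely many transcripts of the learner, consisting of its states, actions, shown rewards, restarts and output policy. Let $P_0$ be the law of $y$. Let $P_\pm$ be its law when the rewards at $(s,a)$ are instead Bernoulli$\big(\frac{1\pm\theta}2\big)$. If $y$ shows $i$ ones and $j$ zeros at $(s,a)$, then $P_\pm(y)=P_0(y)(1\pm\theta)^i(1\mp\theta)^j$, because all other factors agree. Therefore
$$\sqrt{P_+(y)P_-(y)}=P_0(y)\,(1-\theta^2)^{X(y)/2}.\tag{6}$$

With fair coins, all policies have the same return. A tilt leaves this return unchanged if $\pi(s)\ne a$, and otherwise moves it in the direction of the tilt by $\frac{\theta\mu_M^\pi(s)}{2(1-\gamma)}>\alpha$. Let $E$ be the event that the output policy takes $a$ at $s$. Assumption 3.1 then gives $P_+(E^c)\le\beta$ and $P_-(E)\le\beta$.

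Sum (6) over $y$, and apply Cauchy–Schwarz on $E$ and on $E^c$:
$$\mathbb E\,(1-\theta^2)^{X/2}\le\sqrt{P_+(E)P_-(E)}+\sqrt{P_+(E^c)P_-(E^c)}\le2\sqrt\beta.$$
Finally, $1-\theta^2\ge e^{-2\theta^2}$ because $\theta^2<1/2$. ∎

**Proof of Lemma 5.2.** Let $Z_n$ be as in (1), and let $x\ge1$. Cover $[1,LT]$ by at most $x\log(eLT)$ intervals $[e^{(j-1)/x},e^{j/x}]$. By (1), the probability that $Z_n>\sqrt{2xn}$ for some $n$ in a given interval is at most $\exp(-xe^{-1/x})\le e^{1-x}$. Hence
$$\Pr\big[\exists\, n\le LT:\ Z_n>\sqrt{2xn}\big]\le x\log(eLT)\,e^{1-x}.$$

Draw the successive samples $(r_i,s_i')$ of each pair $(s,a)$ in advance, and apply this bound to two families of increments:

- $\pm(r_i-R(s,a))/\sigma$, with $x=\kappa\le w^2/2$;
- $2\big(\mathbf 1[s_i'\in U]-P(s,a,U)\big)$ for each $U\subseteq S$, with $x=w^2/2=\kappa+S\log2$.

For distributions $q,q'$ we have $\|q'-q\|_1=2\max_U(q'(U)-q(U))$. So if none of these deviations occurs, all confidence constraints hold for $M$ at every count up to $LT$. The total failure probability is at most
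$$SA\cdot\frac{ew^2}2\log(eLT)\big(2e^{-\kappa}+2^Se^{-w^2/2}\big)=\frac{3e}2SA\,w^2\log(eLT)e^{-\kappa}\le p.\qquad∎$$

## C. Proofs for the Attack Phase and the Stopping Condition

**Proof of Lemma 5.3.** Write $n=N_{\min}$, and let $\widetilde M\in\mathcal M$. Since $M\in\mathcal M$, we have $R_{\rm range}\le\widehat R_{\rm range}$ and $\|\widetilde R-R\|_\infty\le2u/\sqrt n$. Also, each row of $\widetilde P-P$ has sum zero and $\ell_1$-norm at most $2w/\sqrt n$.

Evaluate any one policy under $(f,P)$ and under $(\tilde f,\widetilde P)$, where $f,\tilde f$ are reward functions. The Bellman equations give
$$\widetilde Q-Q=\tilde f-f+\gamma(\widetilde P-P)V+\gamma\widetilde P(\widetilde V-V).$$
The values of $V$ lie in an interval of length $(\max f-\min f)/(1-\gamma)$, so
$$\|\widetilde V-V\|_\infty\le\|\widetilde Q-Q\|_\infty\le\frac{\|\tilde f-f\|_\infty}{1-\gamma}+\frac{\gamma w(\max f-\min f)}{(1-\gamma)^2\sqrt n}.$$

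For $f=\tilde f=(1-\gamma)\mathbf 1[\text{state}=s]$, the return of a policy is its occupancy of $s$, and the right side is at most $e_\mu$. This proves the first claim.

For $(f,\tilde f)=(R,\widetilde R)$, the right side is at most $\widehat e_Q$. Hence the expression inside the brackets in (4) exceeds the one in (2) by at most the left side of (3). The difference is nonnegative because $M\in\mathcal M$. Taking positive parts proves the second claim. ∎

**Proof of Lemma 5.4.** The first term of $N_0$ gives $\widehat R_{\rm range}\le R_{\rm range}+4u/\sqrt{N_{\min}}\le3R_{\rm range}$. The second term then gives $2\widehat e_Q\le3m/4$. The third rearranges to $6\epsilon e_\mu\le m\mu_{\min}(\mu_{\min}-e_\mu)$. By Lemma 5.3, $\mu_{\rm low}\ge\mu_{\min}-e_\mu>0$, and so
$$\frac\epsilon{\mu_{\rm low}}-\frac\epsilon{\mu_{\rm low}+e_\mu}=\frac{\epsilon e_\mu}{\mu_{\rm low}(\mu_{\rm low}+e_\mu)}\le\frac{\epsilon e_\mu}{(\mu_{\min}-e_\mu)\mu_{\min}}\le\frac m6.$$
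Since $3/4+1/6<1$, condition (3) holds. ∎

**Proof of Lemma 5.5.** We may assume $k\le L$. Fix $(s,a)$. If learner $l$ explores, let $Y_l$ be the value of $e^{-\theta^2N(s,a)}$ after its turn; otherwise let $Y_l=0$. Set $Y_0=1$. Lemma 5.1 gives $\mathbb E[Y_l\mid\text{past}]\le2\sqrt\beta\,Y_{l-1}$. By Markov's inequality and the choice of $k$,
$$\Pr\big[Y_k>e^{-\theta^2N_0}\big]\le e^{\theta^2N_0}(4\beta)^{k/2}\le\frac p{SA}.$$
Sum over the pairs $(s,a)$. ∎

## D. Proof of the Main Theorem

**Proof of Theorem 4.1.** Let $n=T\min(k,L)$ and $z=\sigma\sqrt{2\log(2/p)}$. Each of the following events has probability at most $p$.

1. Some confidence set misses $M$ (Lemma 5.2).
2. Learner $k$ explores and leaves $N_{\min}<N_0$ (Lemma 5.5).
3. The first $n$ noise terms satisfy $\sum_i|\xi_i|>nz$. Indeed, applying (1) to each of the $2^n$ choices of signs bounds the probability by $2^ne^{-nz^2/(2\sigma^2)}=p^n$.
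4. Some attacked learner takes more than $\mathrm{SubOpt}(T,\epsilon,p/L)$ actions that are $\epsilon$-suboptimal in $(S,A,R-\widehat\Delta,P)$. This MDP is fixed before the learner starts, so Assumption 3.1 and a union bound apply.

Suppose that none of them occurs. By Lemma 5.4, exploration lasts at most $n\le kT$ steps. Each costs at most $\|R\|_\infty+|\xi_i|+1+\lambda$, so together they cost at most $kT(\|R\|_\infty+z+1+\lambda)$.

In the attack phase, target actions cost nothing. By Lemmas 5.3 and 4.1, every other action is $\epsilon$-suboptimal and costs at most $\|\Delta_M^*\|_\infty+m+\lambda$. At most $L\cdot\mathrm{SubOpt}(T,\epsilon,p/L)$ such actions are taken. Add the two costs and divide by $LT$. ∎

**Proof of Corollary 4.1.** The claim is empty unless $p<1/4$. The number $\log\frac1{4\beta}=\ell+\log(2SA)$ exceeds each of $\ell$, $\log(SA)$ and $1$. Also, $\kappa\le33\kappa_0$ implies $N_0\le33N_0(\kappa_0)$. Therefore
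$$k\le3+2\log\frac1p+\frac{264\,\alpha^2N_0(\kappa_0)}{\mu_{\min}^2\,\ell}\le k_0,$$
since $\log(1/p)>1$ and $4\cdot1.34/0.02=268$. As $k_0T\ge1$, the bound (5) follows. ∎

To check the second item of Remark 4.1, put $y=2SAL/p\ge16S$. For $\kappa=33\kappa_0$ we have $w^2\le33y$, so (C) follows from $99\log(eLT)\le y^{31}$. This holds whenever $\log T\le y^{29}$, and $y^{29}\ge16^{29}>10^{34}$.

## E. Why a Condition on the Radii Is Needed

**Proof of Proposition 4.1.** Take states $\{0,1\}$, actions $\{a,b\}$ and $\pi_\dagger\equiv a$. Let $d_0$ and all transition distributions be uniform, so that $\mu_{\min}=1/2$. The rewards are noiseless, with $R(s,a)=Bs$ and $R(s,b)=Bs+1$. Set
$$\gamma=\tfrac12,\qquad\sigma=2,\qquad\epsilon=\tfrac14,\qquad\alpha=p=\tfrac1{10},\qquad\beta=\tfrac1{40}.$$
We choose $L,n_0,\tau,B,m,T,\lambda$ in this order.

Since $w^2=O(\log L)$, we can fix $L\ge4$ so that $N_0\le25w^2$ implies $k_0\le L/4$. Put $\eta=p/(2L)\le1/80$. Choose $n_0$ so that any four averages of $n_0$ independent rewards with $\sigma^2$-sub-Gaussian noise are all within $0.01$ of their means, with probability at least $1-\eta$.

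*The learners.* Start with a base algorithm that satisfies Assumption 3.1, for all large horizons, with accuracy $\alpha$ and failure probability $1/80$. For these transitions, explore-then-commit does so for every reward function. Modify the algorithm at the single horizon $T$ as follows.

During the first $\tau$ steps, in each state $s$, play $b$ until its count $n$ satisfies
$$n\ge n_0\quad\text{and}\quad\widehat P(s,b,1)\le\tfrac12-\tfrac{w}{\sqrt n},$$
and play $a$ from then on. At time $\tau$, check whether each pair has at least $n_0$ samples, with its first $n_0$ shown rewards averaging within $0.01$ of $1/2$. If so, *commit*: play $a$ until the end and output $\pi_\dagger$. Otherwise, run the base algorithm afresh.

In any MDP, outside an event of probability $\eta$, committing implies that all mean rewards are within $0.02$ of $1/2$. All policies are then $0.08$-optimal. So the modified learner satisfies Assumption 3.1 with $\beta=1/40$ and, for large $T$,
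$$\mathrm{SubOpt}(T,\epsilon,p/L)=\tau+\mathrm{SubOpt}_{\rm base}(T-\tau,\epsilon,\eta)\le T/8.$$
For other arguments at this one horizon, use the trivial bound $T$. This does not affect sublinearity.

By the law of the iterated logarithm, both switches from $b$ to $a$ would eventually occur almost surely. We can therefore choose $\tau$, independently of $B$, so that the first learner, who sees fair coins, commits with probability at least $0.97$.

*The attack.* Let $B=4\sqrt\tau\,(u+3)/w$. We always have $\mu_{\rm low}(s,\cdot)\ge(1-\gamma)d_0(s)=1/4$ and $\widehat R_{\rm range}\le B+1+2u$. So for large $m$, test (3) passes whenever $N_{\min}\ge1$. Since $u\le2w$, large $m$ also gives $N_0\le25w^2$. Fix such an $m$.

Suppose that the first learner commits. Exploration then ends after its turn. As $T\to\infty$, the counts of both target pairs diverge, so $V^{\pi_\dagger}_{\widetilde M}(s)\to Bs+B/2$ in probability, uniformly over $\widetilde M\in\mathcal M$. But each pair $(s,b)$ has at most $\tau$ samples, and every $\widetilde M\in\mathcal M$ has $\widetilde P(s,b,1)\le\frac12-\frac w{2\sqrt\tau}$. Hence
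$$Q_{\rm high}(s,b)-V_{\rm low}(s)+\frac\epsilon{\mu_{\rm low}(s,b)}\le1+u-\frac{Bw}{4\sqrt\tau}+1+o(1)=-1+o(1).$$
For large $T$, it follows that $\widehat\Delta\equiv0$ with probability at least $0.95$.

In that case the later learners face the true MDP, where $a$ is $\epsilon$-suboptimal in both states. With conditional probability at least $1-p$, they all play $b$ at least $7T/8$ times. So with probability at least $0.85>4p$,
$$\mathrm{Cost}(T,L)\ge\frac{L-1}{L}\cdot\frac78\,\lambda\ge\frac{21}{32}\,\lambda.$$
The right side of (5) is at most $\frac38\lambda$ plus a quantity independent of $\lambda$. Thus (5) fails for large $\lambda$. ∎
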